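# Approximating Markov Random Fields with Stable Relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

A relaxation of the MAP problem maps the potentials of a Markov Random Field (MRF) to a label distribution at each site. We ask what approximation ratio is possible when this map is continuous, or when one keeps the best of $m$ continuous maps, with no limit on computation. For every finite family of nonnegative potentials and every $m$, we show that the answer is exactly the ratio obtained by solving the local linear program and rounding each site separately, using a shared random seed with $m$ values. For pairwise MRFs with $n$ sites and $k$ labels this ratio is $1/k$, and the number of maps needed to improve it by a small constant is $\Theta(n)$.

## 1 Introduction

Many algorithms for Maximum A Posteriori (MAP) inference first compute a distribution over labels at each site and then discretize it. The second step can be done without loss, so guarantees are usually proved for the first. Cour and Shi [1] follow this plan in their spectral relaxation (SQP). One advantage they point out is that the relaxed solution is an eigenvector, which makes it open to perturbation analysis. In practice they solve SQP for about three values of a parameter $\beta$.

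An eigenvector can nevertheless jump when two eigenvalues cross. This raises a question. *How good can a relaxation be if its solution never jumps, and how much is gained by keeping the best of several?* We call a relaxation *stable* if its solution is a continuous function of the potentials. Examples include strictly concave relaxations, a fixed number of mean field or sum-product iterations, and neural networks with continuous activations and a softmax output at each site. We assume no Lipschitz bound, no locality, no symmetry and no bound on running time.

We determine the best ratio for *every family of potentials and every number $m$ of candidate solutions*. It equals the best ratio of a sitewise rounding of the local linear program (LP), and it increases to the integrality gap of that LP as $m$ grows. In particular, *unlimited computation does not help a stable relaxation*. For ferromagnetic Ising models, which Graph Cuts solve exactly, the best ratio is $1-\frac1{2m}$.

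We then let $m$ grow with $n$. For general pairwise potentials, the advantage over $1/k$ is $O(m/n)$ for fixed $k$, while $O(n)$ candidates achieve a ratio of order $(\log k)/k$. For every family of binary pairwise potentials, beating the LP takes $\Omega(n)$ candidates.

Section 2 sets up the problem and Section 3 reviews earlier work. Section 4 gives the reduction to the LP and Section 5 counts candidates. Section 6 describes an optimal algorithm and Section 7 works out examples.

## 2 Problem formulation and preliminaries

**General MRF formulation** There are $n$ sites, each taking a label in $[k]=\{1,\dots,k\}$, with $k\ge2$. A *family* $\Gamma$ is a finite set of nonnegative log-potentials $f$, each scaled to have maximum 1 and having between 1 and $r$ arguments. We write all potentials with $r$ arguments; every proof applies unchanged to those with fewer. We assume $n\ge r$.

A *term* $e=(f;i_1,\dots,i_r)$ is a potential applied to distinct sites. An *instance* is a probability vector $w$ on the terms, and $\mathcal W_n$ is the simplex of all instances.

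The family $\Gamma_k$ consists of the indicators of one label and the indicators of one pair of labels. Up to scale, its instances are the objectives $x^{\mathsf T}Wx+V^{\mathsf T}x$ of [1] with $W,V\ge0$ and zero diagonal blocks.

### 2.1 QP and LP relaxations

Let $\Delta$ be the set of distributions on $[k]$, and let $\Omega_s=\Delta^n$. For $\mu_1,\dots,\mu_r\in\Delta$, define:

- $f(\mu_1,\dots,\mu_r)$, the mean of $f$ under independent labels with these laws;
- $\bar f(\mu_1,\dots,\mu_r)$, the largest mean of $f$ under a joint law with these marginals.

The first function is multilinear and the second is concave. Let $d_{TV}$ denote total variation distance. Changing the labels one at a time through optimal couplings gives

$$|f(\mu)-f(\mu')|,\ \ |\bar f(\mu)-\bar f(\mu')|\ \le\ \sum_t d_{TV}(\mu_t,\mu_t'). \tag{1}$$

For $x\in\Omega_s$ put $e(x)=f(x_{i_1},\dots,x_{i_r})$, and define $\bar e(x)$ likewise from $\bar f$. The two objectives are

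$$\epsilon_w(x)=\sum_e w_e\,e(x),\qquad \bar\epsilon_w(x)=\sum_e w_e\,\bar e(x).$$

For pairwise potentials the first is the quadratic program (QP) of [1]. By multilinearity, its maximum over $\Omega_s$ is the MAP value $\epsilon_w^*$. Uniform labels show that $\epsilon^*_w\ge k^{-r}$. The maximum of the second is the value $LP(w)\ge\epsilon_w^*$ of the local LP, with one table per term. We set

$$\mathrm{gap}(\Gamma)=\inf_{n,w}\ \epsilon_w^*/LP(w).$$

### 2.2 Stable relaxations

**Definitions** A *stable relaxation with $m$ candidates* is a list of continuous maps $x^1,\dots,x^m:\mathcal W_n\to\Omega_s$. Its *ratio* is

$$\min_{w\in\mathcal W_n}\ \max_j\ \epsilon_w(x^j(w))/\epsilon_w^* .$$

Let $\alpha_m(\Gamma,n)$ be the supremum of this ratio over all such lists.

As in the bounds of [1], we measure the relaxed solution. Any further gain from a discontinuous local search is outside the model. A bounded amount of branching is covered, by the following equivalence.

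**Proposition 2.1 (candidates are equivalent to branches)** *$\alpha_m(\Gamma,n)$ is also the supremum of $\inf_w\epsilon_w(x(w))/\epsilon^*_w$ over the maps $x:\mathcal W_n\to\Omega_s$ for which $\mathcal W_n$ can be partitioned into $m$ sets, with $x$ continuous on each.*

**Proof** See the appendix.

## 3 Previous Work on relaxations and stability

**Quadratic relaxations: L2QP and SQP** The L2QP relaxation [2] has ratio $1/k$ for nonnegative pairwise potentials. SQP [1] maximizes $\epsilon_w(x)/(x^{\mathsf T}x+\beta)$ over the affine hull of $\Omega_s$. It guarantees the larger ratio $\frac{n/k+\beta}{n+\beta}$ on those instances where its maximizer is nonnegative.

**Rounding the LP and the SDP** The ratio $1/k$ was obtained earlier by LP rounding [3]. Semidefinite programming with shared Gaussian randomness gives $\Omega((\log k)/k)$ [4]. The LP gap is known to be the limit of constant-time algorithms [5] and of streaming algorithms with small space [6]. Those lower bounds restrict access to the input, whereas a stable relaxation sees all of it. Our proof of Theorem 4.1(iii) adapts the variable folding of [7, 5].

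**Stability and topology** Lipschitz algorithms [8] and sensitivity lower bounds [9] concern quantitative stability and allow correlated random outputs. We require only continuity, but of product distributions. Neural solvers such as [10] have outputs of this form, and limits such as those of [11] rely on a particular architecture. Counting continuous branches goes back to Smale [12], and related topological arguments bound list sizes in replicable learning [13]. We know of no earlier determination of $\alpha_m$.

## 4 Reduction of Stable Relaxations to the Linear Program

**Definitions** An *$m$-scheme* consists of a probability vector $\lambda\in\mathbb R^m$ and arbitrary maps $R^1,\dots,R^m:\Delta\to\Delta$. It has *ratio* $\rho$ if

$$\sum_j\lambda_j\, f\big(R^j(\mu_1),\dots,R^j(\mu_r)\big)\ \ge\ \rho\,\bar f(\mu_1,\dots,\mu_r) \tag{2}$$

for all $f\in\Gamma$ and all $\mu_1,\dots,\mu_r\in\Delta$. Let $\rho_m(\Gamma)$ be the supremum of these ratios.

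A scheme draws one shared index $j$, and then rounds each site by looking only at its LP marginal. Condition (2) involves a single clique, and mentions neither the graph nor $n$.

**Theorem 4.1 (stable relaxations are equivalent to LP rounding)** *For every family $\Gamma$:*

1. *$\alpha_m(\Gamma,n)\ge\rho_m(\Gamma)$ for all $m$ and $n$.*
2. *For each $\eta>0$ there is $C=C(k,r,\eta)$ such that $\alpha_m(\Gamma,n)\le\rho_m(\Gamma)+\eta$ whenever $\ln n\ge Cm$.*
3. *$\rho_m(\Gamma)$ is nondecreasing in $m$ and tends to $\mathrm{gap}(\Gamma)$.*

We refer to the three parts as (i), (ii) and (iii). They give $\lim_n\alpha_m(\Gamma,n)=\rho_m(\Gamma)$, and show that $o(\log n)$ candidates never beat the LP gap by a constant. Part (i) is proved in Section 6.

### 4.1 Must the rounding be continuous?

We first show that schemes can be made polynomial at negligible cost. Let $\Delta_q\subset\Delta$ consist of the vectors whose entries are multiples of $1/q$.

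**Proposition 4.2 (smoothing)** *Let $0\le\rho\le1$. Suppose that maps $R^j:\Delta_q\to\Delta$ satisfy (2) on $\Delta_q$ up to an additive error $\delta\ge0$, and that*

$$\theta:=k\big(\delta+r\sqrt{k/q}\big)^{1/r}\le1 .$$

*Then some $m$-scheme with polynomial maps has ratio $\rho-r\theta$.*

**Proof** Let $\hat\mu$ be the empirical law of $q$ independent samples from $\mu$. Then

$$E\,d_{TV}(\hat\mu,\mu)\le\sum_a\sqrt{\mu_a/q}\le\sqrt{k/q}.$$

The map $S^j(\mu)=E\,R^j(\hat\mu)$ is polynomial. Apply the hypothesis to independent $\hat\mu_1,\dots,\hat\mu_r$ and take expectations. Multilinearity and (1) give

$$\sum_j\lambda_j f\big(S^j(\mu_1),\dots,S^j(\mu_r)\big)\ge\rho\bar f(\mu)-(\theta/k)^r .$$

Now let $T^j=(1-\theta)S^j+\theta\mathbf 1/k$. Expand multilinearly and discard the mixed terms:

$$f\big(T^j(\mu_1),\dots\big)\ge(1-\theta)^r f\big(S^j(\mu_1),\dots\big)+(\theta/k)^r.$$

So the maps $T^j$ have ratio $(1-\theta)^r\rho\ge\rho-r\theta$. $\square$

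### 4.2 What does continuity force?

A stable relaxation may adapt its answer to the instance. A fixed point argument shows that one of its answers must work for all terms at once.

**Proposition 4.3 (termwise domination)** *Suppose a stable relaxation with $m$ candidates has ratio $\rho$. For every random labeling $X\in[k]^n$ there are $y^1,\dots,y^m\in\Omega_s$ and a probability vector $\lambda$ such that*

$$\sum_j\lambda_j\,e(y^j)\ge\rho\,E\,e(X)\quad\text{for every term } e. \tag{3}$$

**Proof** Define

$$F(w,w')=\max_j\epsilon_{w'}(x^j(w))-\rho\,E\,\epsilon_{w'}(X).$$

This function is continuous, and convex in $w'$. Hence $w\mapsto\arg\min_{w'}F(w,w')$ has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $w^\circ$.

Since $E\,\epsilon_{w^\circ}(X)\le\epsilon^*_{w^\circ}$, the ratio guarantee gives $F(w^\circ,w^\circ)\ge0$. Therefore $F(w^\circ,w')\ge0$ for every $w'$. With $y^j=x^j(w^\circ)$, this says

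$$\min_{w'}\max_\lambda\ \sum_e w'_e\Big(\sum_j\lambda_j e(y^j)-\rho\,E\,e(X)\Big)\ge0 .$$

The minimax theorem gives (3). $\square$

The vector $y^j_i$ may depend on the site $i$ in any way. To obtain a scheme, we find sites on which it depends only on a marginal. We use concentration of measure as a Ramsey principle, in the manner of Gromov and Milman [14].

**Proof of Theorem 4.1(ii)** Fix a small $\delta>0$, and partition $\Delta$ into $K_0\ge2$ cells of diameter at most $\delta$. Put

$$K=K_0^m,\qquad N=\lceil \ln K/(2\delta^2)\rceil .$$

Assume $n\ge rKk^N$. This follows from $\ln n\ge Cm$ for a suitable $C(k,r,\delta)$. Name $rKk^N$ of the sites $(z,l)$, with $z\in[k]^N$ and $l\in[rK]$.

Choose $s\in[N]$ uniformly, and let $X$ give the label $z_s$ to each site $(z,l)$ and the label 1 to all other sites. Given a stable relaxation of ratio $\rho$, take $y^j$ and $\lambda$ from Proposition 4.3.

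The *color* of a site $i$ is the list of the $m$ cells containing $y^1_i,\dots,y^m_i$. For each string $z$, some color occurs on at least $r$ of the sites $(z,l)$. Give $z$ one such color. For each $\mu\in\Delta$, choose a color whose set of strings $S_\mu$ satisfies $\mu^{\otimes N}(S_\mu)\ge1/K$. Let $R^j(\mu)$ be any point of the $j$th cell of that color.

Let $h_\mu(z)$ be the Hamming distance from $z$ to $S_\mu$, divided by $N$. Under $\mu^{\otimes N}$, the bounded differences inequality [15] gives

$$1/K\le\Pr[h_\mu=0]\le\exp\big(-2N(E\,h_\mu)^2\big),$$

so $E\,h_\mu\le\delta$.

Now fix $f$ and $\mu_1,\dots,\mu_r$. Draw $N$ independent samples from a joint law attaining $\bar f(\mu)$. Their $t$th coordinates form a string with law $\mu_t^{\otimes N}$. Replace this string by a nearest string $z^t\in S_{\mu_t}$. In expectation, the replacements affect at most a fraction $r\delta$ of the samples. So for some outcome,

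$$\frac1N\sum_s f(z^1_s,\dots,z^r_s)\ge\bar f(\mu)-r\delta .$$

Each string has at least $r$ sites of its own color. We can therefore choose distinct sites $i_t=(z^t,l_t)$ such that $i_t$ has the color of $z^t$. Then $d_{TV}(y^j_{i_t},R^j(\mu_t))\le\delta$ for all $j$ and $t$. Applying (3) to $(f;i_1,\dots,i_r)$, and then (1), gives

$$\sum_j\lambda_j f\big(R^j(\mu_1),\dots,R^j(\mu_r)\big)\ge\rho\bar f(\mu)-2r\delta .$$

Proposition 4.2 with $q\to\infty$ yields $\rho_m\ge\rho-rk(2r\delta)^{1/r}$. Choose $\delta$ so that this loss is less than $\min(\eta,1)$. $\square$

**Proof of Theorem 4.1(iii)** Monotonicity holds because $\lambda$ may have zero entries. Applying a scheme of ratio $\rho$ to an LP optimum gives $\epsilon_w^*\ge\rho\,LP(w)$. Hence $\rho_m\le\mathrm{gap}(\Gamma)$.

For the converse, fix $q$ and $L\ge r$. Let $\pi$ be any distribution on the tuples $(f,\mu_1,\dots,\mu_r)$ with $\mu_t\in\Delta_q$. Define an instance on the sites $\Delta_q\times[L]$ as the law of the following random term: draw a tuple from $\pi$, draw distinct $l_1,\dots,l_r$ uniformly, and apply $f$ to the sites $(\mu_t,l_t)$.

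Its LP value is at least $E_\pi\bar f(\mu)$, so some labeling has value at least $\mathrm{gap}(\Gamma)E_\pi\bar f(\mu)$. Let $R(\mu)\in\Delta_L$ be the empirical law of that labeling on $\{\mu\}\times[L]$. Independent indices $l_t$ collide with probability at most $r^2/L$, so

$$E_\pi f\big(R(\mu_1),\dots,R(\mu_r)\big)\ge\mathrm{gap}(\Gamma)\,E_\pi\bar f(\mu)-r^2/L .$$

There are finitely many maps $R:\Delta_q\to\Delta_L$. By the minimax theorem, one mixture of them satisfies (2) on $\Delta_q$ with $\rho=\mathrm{gap}(\Gamma)$ and error $r^2/L$. Apply Proposition 4.2 and let $q,L\to\infty$. $\square$

## 5 Number of candidates needed to beat the LP

For the potentials treated by SQP, the logarithmic bound of Theorem 4.1 improves to a linear one, which is tight.

**Theorem 5.1 (general pairwise potentials)** *Let $k\ge2$ and $n\ge2$.*

*(a) $\alpha_1(\Gamma_k,n)=1/k$. If $n\ge8k^2m$, then*

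$$\frac1k\le\alpha_m(\Gamma_k,n)\le\frac1k+\frac{8km}{n}.$$

*(b) There are constants $C_k$ and $\gamma_k>1$, with $\gamma_k=\Omega(\log k)$, such that $\alpha_m(\Gamma_k,n)\ge\gamma_k/k$ whenever $m\ge C_kn$.*

For fixed $k$, every fixed ratio strictly between $1/k$ and $\gamma_k/k$ therefore takes $\Theta(n)$ candidates.

**Comparison with L2QP** No single stable relaxation improves on the ratio $1/k$ of [2]. No collection of $o(n)$ of them improves on it by a constant.

**Comparison with SQP** Suppose a stable relaxation achieves the SQP ratio $\frac{n/k+\beta}{n+\beta}$ on all instances, where $0<\beta\le n$. This ratio is at least $\frac1k+\frac{\beta}{4n}$. By (a), we need $m\ge2$, and either $m>n/(8k^2)$ or $m\ge\beta/(32k)$. Thus

$$m\ge\max\{2,\ \beta/(16k^2)\}.$$

By Proposition 2.1, any method that makes the SQP guarantee unconditional needs a number of branches at least proportional to $\beta$.

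**Theorem 5.2 (dichotomy for binary pairwise potentials)** *Let $k=2$ and $r\le2$. Every ratio below $\mathrm{gap}(\Gamma)$ is achieved with a number of candidates independent of $n$. Every ratio above it requires $\Omega(n)$ candidates.*

Both lower bounds on $m$ come from the next proposition. It says that a relaxation with few candidates cannot always break a symmetry of prime order, even if the relaxation itself has no symmetry.

**Proposition 5.3 (symmetric instances)** *Let $J$ be an instance on $s$ sites, invariant under a permutation of the sites of prime order $p$. Let $\epsilon_J^{\rm sym}$ be the maximum of $\epsilon_J(y)$ over the $y\in\Delta^s$ that are constant on orbits. If $n\ge s+m(k-1)(s-1)$, and in particular if $n\ge mks$, then*

$$\alpha_m(\Gamma,n)\le\epsilon_J^{\rm sym}/\epsilon_J^* .$$

**Proof** We follow the configuration space method of the topological Tverberg theorem. Let $Y$ be the space of tuples $\pi=(\pi_v)_{v\in[s]}$ of probability vectors on $[n]$ with pairwise disjoint supports. We use two published facts.

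- $Y$ is an $(n-s-1)$-connected finite cell complex ([16, Lemma 1]; see also [17, Theorem 3.4]).
- If $\mathbb Z_p$ acts freely on a $d$-connected complex and on a sphere of dimension at most $d$, there is no continuous equivariant map from the complex to the sphere [18].

The permutation defines an action $(g\pi)_v=\pi_{g^{-1}v}$ of $\mathbb Z_p$ on $Y$. It is free because the supports are disjoint.

Let $w(\pi)\in\mathcal W_n$ be the law of the term obtained by drawing $(f;v_1,\dots,v_r)$ from $J$ and replacing each $v_t$ independently by a site drawn from $\pi_{v_t}$. The resulting sites are distinct. The map $w(\pi)$ is continuous, and $w(g\pi)=w(\pi)$. By multilinearity,

$$\epsilon_{w(\pi)}(x)=\epsilon_J(y),\qquad\text{where } y_v=\sum_i\pi_v(i)\,x_i . \tag{4}$$

Since the supports are disjoint, every $y\in\Delta^s$ arises from some $x$. Thus $\epsilon^*_{w(\pi)}=\epsilon^*_J$.

Given a stable relaxation, let $y^j(\pi)$ be obtained from $x^j(w(\pi))$ by (4). Then $y^j_v(g\pi)=y^j_{g^{-1}v}(\pi)$. Subtract from each $y^j_v(\pi)$ its average over the orbit of $v$. This gives a continuous equivariant map $\Phi:Y\to U$, where $U$ is the space of arrays $(u^j_{va})$ that sum to zero over the labels $a$ and over each orbit of sites.

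We have $\dim U\le m(k-1)(s-1)\le n-s$. The space $U$ has no nonzero invariant vector, so, $p$ being prime, the action on its unit sphere is free. If $\Phi$ had no zero, $\Phi/\|\Phi\|$ would contradict the second fact.

At a zero of $\Phi$, every $y^j$ is constant on orbits. By (4), every candidate then has value at most $\epsilon_J^{\rm sym}$. $\square$

**Proof of Theorem 5.1(a)** For the lower bound, use the rounding $R(\mu)_a=\frac12(\mu_a+1/k)$ of [3]. Since $R(\mu)_a\ge\sqrt{\mu_a/k}$,

$$R(\mu)_a\ge\mu_a/k,\qquad R(\mu)_aR(\mu')_b\ge\min(\mu_a,\mu'_b)/k .$$

So $\rho_1(\Gamma_k)\ge1/k$, and Theorem 4.1(i) applies.

For the upper bound with $m=1$, apply Proposition 4.3 to a uniformly random constant labeling. It gives $y_{1a}y_{2a}\ge\rho/k$ for all $a$. Hence $\sqrt{k\rho}\le\sum_a\sqrt{y_{1a}y_{2a}}\le1$.

For general $m$, Bertrand's postulate gives a prime $p$ with

$$\frac n{4mk}<p\le\frac n{2mk}.$$

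Note that $p>2k$. Take the sites $\{0,1\}\times\mathbb Z_p$ and identify the labels with $\mathbb Z_k$. For $0\le c<k$ put $h_c=\lceil cp/k\rceil$. Up to normalization, let $J$ count the pairs $(u,c)$ for which

$$X_{1,u+h_c}-X_{0,u}\equiv c\pmod k .$$

This instance is invariant under $u\mapsto u+1$. If $y$ is constant on orbits, the $k$ probabilities belonging to each $u$ sum to 1. Hence $\epsilon_J^{\rm sym}=p$.

Now label both $(0,u)$ and $(1,u)$ by $\lfloor ku/p\rfloor \bmod k$. Write $kh_c=cp+b_c$ with $0\le b_c<k$. The constraint $(u,c)$ holds unless $(ku\bmod p)\ge p-b_c$, which happens for exactly $b_c$ values of $u$. Hence $\epsilon^*_J\ge k(p-k)$.

Proposition 5.3 with $s=2p$ gives

$$\alpha_m(\Gamma_k,n)\le\frac{p}{k(p-k)}\le\frac1k+\frac2p\le\frac1k+\frac{8km}n .\qquad\square$$

**Proof of Theorem 5.1(b)** See the appendix.

**Proof of Theorem 5.2** The first claim follows from Theorem 4.1. For the second, let $\rho>\mathrm{gap}(\Gamma)$ and choose an instance $I$ with $\epsilon^*_I<\rho\,LP(I)$. We use the known facts that a binary pairwise LP has a half-integral optimum [19] and that its value is attained on a double cover [20]. We include the arguments for our form of the LP.

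Use the labels $0,1$, and let $t_v$ be the marginal probability of label 1. Each pairwise $\bar f(t_u,t_v)$ is an affine function plus a multiple of $\min(t_u,t_v)$ or of $\max(0,t_u+t_v-1)$. Take an optimum with the fewest distinct values of $|t_v-\frac12|$ in $(0,\frac12)$.

Suppose there is such a value. Vary it at all sites that share it, keeping the signs of $t_v-\frac12$. The objective is affine until the value reaches $0$, $\frac12$ or another such value, and by optimality it is constant. This contradicts the choice of optimum. So every $t_v$ lies in $\{0,\frac12,1\}$.

Create sites $(v,g)$ for $g\in\mathbb Z_2$. Label $(v,g)$ by $g$ if $t_v=\frac12$, and by $t_v$ otherwise. For each pairwise term $(f;u,v)$ there is $h\in\mathbb Z_2$ such that the labels of $(u,g)$ and $(v,g+h)$, for uniform $g$, form an optimal coupling. Indeed, the coupling is unique unless $t_u=t_v=\frac12$, and in that case the extreme couplings are equality and inequality.

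Let $J$ split the weight of this term equally between these two pairs of sites. Split each unary term equally between the two copies of its site. Then $J$ is invariant under $g\mapsto g+1$, with $\epsilon^*_J\ge LP(I)$ and $\epsilon_J^{\rm sym}=\epsilon_I^*$. If $J$ has $s$ sites, Proposition 5.3 shows that ratio $\rho$ requires $m>n/(2s)$. $\square$

For an arbitrary family we have proved only that beating the LP takes $\Omega(\log n)$ candidates. We do not know whether a linear bound always holds.

## 6 Algorithm and Analysis

### 6.1 Computing a stable LP solution

For $\tau>0$, define

$$\mu(w)=\arg\max_{\mu\in\Omega_s}\ \Big(\bar\epsilon_w(\mu)-\frac\tau n\,\mu^{\mathsf T}\mu\Big). \tag{5}$$

As in SQP, the squared norm favors flat solutions.

**Proof of Theorem 4.1(i)** The objective of (5) is jointly continuous and strictly concave in $\mu$, and $\Omega_s$ is compact. So the maximizer is unique and continuous in $w$. Since $0\le\mu^{\mathsf T}\mu\le n$,

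$$\bar\epsilon_w(\mu(w))\ge LP(w)-\tau\ge(1-\tau k^r)\,\epsilon^*_w .$$

Let $0<\rho<\rho_m(\Gamma)$. Proposition 4.2 provides a polynomial $m$-scheme of ratio $\rho$. The candidates $x^j_i(w)=R^j(\mu_i(w))$ are continuous. Summing (2) with the weights $w$ gives

$$\max_j\epsilon_w(x^j(w))\ge\rho\,(1-\tau k^r)\,\epsilon_w^* .$$

Let $\tau\to0$ and $\rho\to\rho_m(\Gamma)$. $\square$

### 6.2 Summary of the Algorithm

1. Fix $\tau$ and a polynomial $m$-scheme for $\Gamma$. Neither depends on $n$ or on the instance.
2. Given $w$, solve (5).
3. Form the candidates $x^j_i=R^j(\mu_i(w))$.
4. Output the candidate with the largest value of $\epsilon_w$.

### 6.3 Computational Cost

With the local tables as variables, (5) is a convex quadratic program with $O(nk+Tk^r)$ variables, where $T$ is the number of nonzero terms. For a fixed scheme, steps 3 and 4 take $O(n+T)$ arithmetic operations. The best ratio of all stable relaxations is therefore approached, to any fixed accuracy, in polynomial time.

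## 7 Examples

### 7.1 Ferromagnetic Ising models

Use the labels $0,1$, and let $\Gamma$ consist of the indicators $[a=0]$, $[a=1]$ and $[a=b]$.

**Proposition 7.1 (exact ratio for every $m$)** *$\lim_n\alpha_m(\Gamma,n)=\rho_m(\Gamma)=1-\frac1{2m}$.*

**Proof** Identify $\Delta$ with $[0,1]$ through the probability of label 1. For the upper bound, Proposition 4.2 lets us assume that the maps are continuous. Choose $j$ with $\lambda_j\ge1/m$. Either $R^j(0)\ge\frac12$, or $R^j(1)\le\frac12$, or $R^j(t)=\frac12$ for some $t$.

In these three cases, test (2) with $[a=0]$ at $0$, with $[a=1]$ at $1$, or with $[a=b]$ at $(t,t)$, respectively. Each time $\bar f=1$ and the $j$th map scores at most $\frac12$. So the ratio is at most $1-\lambda_j/2$.

For the lower bound, take $\lambda$ uniform and $R^j(t)=\min(1,\max(0,mt-j+1))$. These maps average to $t$, so the unary terms lose nothing.

For marginals $s\le t$, put $a_j=R^j(s)$ and $b_j=R^j(t)$. The $j$th disagreement probability is $(b_j-a_j)+2a_j(1-b_j)$. The first part averages to $t-s$. The second is nonzero for at most one $j$. For that $j$ we have $b_j-a_j=m(t-s)$, and so

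$$2a_j(1-b_j)\le\tfrac12\big(1-m(t-s)\big)^2\le\tfrac12\big(1-(t-s)\big).$$

Since $\bar f(s,t)=1-(t-s)$, the ratio is at least $1-\frac1{2m}$. $\square$

### 7.2 Maximum cut

Let $\Gamma=\{[a\ne b]\}$ with two labels. Apply Proposition 5.3 to a single edge, with equal weight on its two orientations and the permutation that swaps its ends. Here $\epsilon_J^{\rm sym}=\frac12$ and $\epsilon_J^*=1$. Uniform labels achieve $\frac12$, so

$$\alpha_m(\Gamma,n)=\tfrac12\qquad\text{for all } m\le n-2 .$$

The instances used in the proof are bipartite. Thus, for any $n-2$ continuous solvers, there is a weighted bipartite graph on $n$ sites on which none does better than a random cut. By Theorem 5.1(b), $O(n)$ solvers suffice to beat $\frac12$ by a constant on all graphs.

## 8 Appendix

**Proof of Proposition 2.1** Selecting the first best of $m$ candidates gives a map that is continuous on each of $m$ sets.

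Conversely, let $x$ be continuous on each part of a partition $A_1,\dots,A_m$, and fix $\delta>0$. For $a\in A_j$, choose $b_a\in(0,\delta]$ so that $\|x(a')-x(a)\|_\infty\le\delta$ for all $a'\in A_j$ with $\|a'-a\|<2b_a$. Finitely many of the open balls $B(a,b_a)$ cover $\mathcal W_n$. Let $Z$ be their set of centers, and put

$$\phi_a(w)=\max(0,\ b_a-\|w-a\|),\qquad c=\min_w\max_{a\in Z}\phi_a(w)>0 .$$

Fix $x^0\in\Omega_s$ and define the continuous maps

$$x^j(w)=\frac{\delta c\,x^0+\sum_{a\in Z\cap A_j}\phi_a(w)\,x(a)}{\delta c+\sum_{a\in Z\cap A_j}\phi_a(w)} .$$

Given $w$, choose $j$ with $\sum_{a\in Z\cap A_j}\phi_a(w)\ge c$. Among the centers contributing to this sum, let $a$ have the largest radius. All the others are at distance less than $2b_a$ from $a$. Hence $\|x^j(w)-x(a)\|_\infty\le2\delta$ and $\|w-a\|\le\delta$.

The function $(w,y)\mapsto\epsilon_w(y)/\epsilon_w^*$ is uniformly continuous, so the loss in ratio vanishes as $\delta\to0$. $\square$

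**Proof of Theorem 5.1(b)** We replace the shared Gaussian vector of a rounding algorithm by $O(n)$ fixed vectors.

*Fixed sample.* For every $h$, $d$ and $\eta>0$, there are $M\le C(h,\eta)d$ points $g_1,\dots,g_M\in\mathbb R^d$ whose empirical measure is within $\eta$ of the standard Gaussian measure on every intersection of at most $h$ halfspaces. Indeed, by the Vapnik–Chervonenkis inequality [21], a random sample fails with probability at most

$$4\Big(\frac{2eM}{d+1}\Big)^{h(d+1)}\exp(-M\eta^2/8),$$

which is less than 1 once $M/(d+1)$ is a large enough constant.

A monotone function $\phi:\mathbb R\to[0,1]$ equals $\int_0^1[\phi>s]\,ds$. It follows that, for all such $\phi_1,\dots,\phi_h$ and all vectors $u_1,\dots,u_h$,

$$\Big|\frac1M\sum_j\prod_t\phi_t(g_j\cdot u_t)-E\prod_t\phi_t(g\cdot u_t)\Big|\le\eta . \tag{6}$$

We use $d=nk$.

*Continuous moments.* For $\zeta>0$, let $X$ have the law proportional to $\exp(\epsilon_w(X)\,n\ln k/\zeta)$. This law has full support and is continuous in $w$. Its entropy is at most $n\ln k$, so the Gibbs variational principle gives $E\,\epsilon_w(X)\ge\epsilon^*_w-\zeta$.

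Let $\mu$ and $\Sigma$ be the mean and covariance of the indicator vector $([X_i=a])_{i,a}$. The positive semidefinite square roots used below are continuous in $w$.

*A ratio above $1/k$ for every $k$.* Let $u_{ia}$ be the columns of $\Sigma^{1/2}$. Then $\|u_{ia}\|\le1$ and $\sum_a u_{ia}=0$.

Put $\tau=1/(64k^2)$. Choose $B\ge1$ so that the truncation $\psi$ to $[-B,B]$ satisfies $\|G-\psi(G)\|_{L^2}\le\tau/4$ for a standard normal $G$. For $u,v$ in the unit ball, Cauchy–Schwarz gives

$$|E\,\psi(g\cdot u)\psi(g\cdot v)-u\cdot v|\le\tau/2 .$$

Write $\psi=B(2\phi-1)$ and apply (6) with $h=2$ and $\eta=\tau/(16B^2)$. The sample average of $\psi(g_j\cdot u)\psi(g_j\cdot v)$ is then within $\tau$ of $u\cdot v$.

With $\delta=1/(4kB)$, define $2M$ continuous candidates:

$$x^{j,\pm}_{ia}=\frac12\Big(\mu_{ia}+\frac1k\Big)\pm\delta\Big(\psi(g_j\cdot u_{ia})-\frac1k\sum_b\psi(g_j\cdot u_{ib})\Big).$$

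The perturbation sums to zero over $a$ and has absolute value at most $1/(2k)$. So the candidates lie in $\Omega_s$.

The average of a unary term over the candidates is $\frac12(\mu_{ia}+1/k)\ge(1/k+1/4)\mu_{ia}$.

For a pairwise term, put $\nu=\Pr[X_i=a,X_{i'}=b]$ and $z=\sqrt{\mu_{ia}\mu_{i'b}}\ge\nu$. Then $u_{ia}\cdot u_{i'b}=\nu-z^2$, so the average of $x_{ia}x_{i'b}$ is at least

$$\tfrac14(z+1/k)^2+\delta^2(\nu-z^2-4\tau).$$

By the arithmetic–geometric mean inequality, and since $\sqrt{1-4\delta^2}\ge1-3\delta^2$ and $k\ge2$,

$$\tfrac14(z+1/k)^2-\delta^2z^2\ \ge\ \frac z{2k}\Big(1+\sqrt{1-4\delta^2}\Big)\ \ge\ \Big(\frac1k-\frac{3\delta^2}4\Big)\nu .$$

The average value of the candidates is therefore at least

$$\Big(\frac1k+\frac{\delta^2}4\Big)(\epsilon_w^*-\zeta)-4\delta^2\tau .$$

Take $\zeta=\delta^2/(16k^2)$ and use $\epsilon_w^*\ge k^{-2}$. The ratio is at least $1/k+\delta^2/8$.

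*A ratio of order $(\log k)/k$.* We use the following result of [4] (inequality (3) in the proof of Theorem 3 there). Let the vectors $v_{ia}$ have nonnegative inner products, be orthogonal within each site, and satisfy $\sum_a\|v_{ia}\|^2=1$. Define $t_{ia}$ by

$$\Pr[G\ge t_{ia}]=\tfrac12\big(\|v_{ia}\|/\sqrt k+1/k\big).$$

Given a standard Gaussian vector $g$, choose each $Z_i$ independently and uniformly from the list $\{a: g\cdot v_{ia}\ge t_{ia}\|v_{ia}\|\}$. For large $k$, an absolute constant $c_0>0$ and all $i\ne i'$,

$$\Pr[Z_i=a,\ Z_{i'}=b]\ge c_0\,\frac{\ln k}{k}\;v_{ia}\cdot v_{i'b} .$$

This remains true if an empty list is replaced by $[k]$.

Take $v_{ia}$ to be the columns of $(\Sigma+\mu\mu^{\mathsf T})^{1/2}$. They satisfy the hypotheses and are nonzero. To make the rounding continuous, put each $a$ in the list independently with probability

$$\phi\Big(\frac{g\cdot v_{ia}/\|v_{ia}\|-t_{ia}}{\eta}\Big),\qquad \phi(t)=\min(1,\max(0,t)).$$

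This changes each pair probability by at most $2k\eta$. Let $x^j_i(w)$ be the resulting law of $Z_i$ when $g=g_j$. It is continuous in $w$.

For fixed $g$, a pair probability is a combination of $4^k$ products of $2k$ monotone factors, with coefficients in $[0,1]$. By (6) with $h=2k$, the average of $x^j_{ia}x^j_{i'b}$ is at least

$$c_0\,\frac{\ln k}k\,\Pr[X_i=a,\ X_{i'}=b]-(4^k+2k)\eta .$$

Summing over $b$ handles the unary terms. Choose $\eta$ and $\zeta$ small in terms of $k$, and use $\epsilon^*_w\ge k^{-2}$. The ratio is at least $c_0\ln k/(2k)$.

Both constructions use at most $C_kn$ candidates. Taking the better of the two proves (b). $\square$
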